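# Ordered Polymatroids Are Dense in the Choice Function Model of Stable Allocations

Claude

*Autonomous unpublished manuscript*

## Abstract

Yokoi analyzed stable allocations on generalized polymatroids by showing that an ordered polymatroid yields a persistent and size-monotone choice function, to which the theory of Alkan and Gale applies. This paper proves a converse. Seen through a set of designated contracts, a market of ordered polymatroids acts as a single agent with an induced choice function. We show that a choice function on the unit cube is persistent and size-monotone if and only if it is a uniform limit of such induced functions. For $n$ contracts and error $\varepsilon$, a market with $O(n^4/\varepsilon^2)$ contracts suffices.

Both the limit and the generality of the polymatroids are needed. We give a persistent and size-monotone function on six contracts which no market of ordered polymatroids induces, and which markets of linear polymatroids cannot approximate with error less than $1/12$. We also characterize, by submodular inequalities, the choice functions on sets that are induced by markets with ordinary quotas and divisible contracts. Finally, we show that the concave closure of every monotone integer-valued gross substitutes valuation is a limit of weighted polymatroid rank functions with an endowment.

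## 1 Introduction

The college admission model of Gale and Shapley [8] has been extended along two lines. In the first, an agent keeps a total order on contracts, while the feasible region becomes richer. This line includes the real quotas of Baïou and Balinski [2], the matroids of Fleiner [6], the laminar upper and lower quotas of Huang [12] and Fleiner and Kamiyama [7], and the generalized polymatroids of Yokoi [22]. In the second, due to Alkan and Gale [1], an agent has an arbitrary choice function subject to two axioms.

(a) *Persistence*, or substitutability: what is chosen from a large offer is still chosen, as far as it is available, from a smaller one.

(b) *Size-monotonicity*, or the law of aggregate demand: a larger offer never leads to a smaller total choice.

Yokoi obtained the structure of stable allocations on generalized polymatroids by reducing the first line to the second. We ask how much of the second line is reached in this way. A single ordered polymatroid is very special, since it ranks contracts in a fixed order. Agents can be combined, however. Suppose that some contracts of a market are left open to the outside. By the rural hospital theorem, the amounts accepted on them are the same in all stable allocations. Thus the market *induces* a choice function, as a firm does whose divisions trade with each other. Which choice functions are induced by markets of ordered polymatroids?

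The corresponding question for markets with money is well known. Hatfield and Milgrom [9] constructed gross substitutes valuations from assignment problems with endowments. Ostrovsky and Paes Leme [20] showed that not all of them arise in this way, and conjectured that all arise from weighted matroids. Tran [21] refuted a finite version of this *matroid-based valuation conjecture*, and Husić, Loho, Smith and Végh [13] refuted the conjecture itself. We are not aware of an earlier treatment of the ordinal question. Our results are the following.

**Density of Ordered Polymatroids** A choice function on $[0,1]^S$ satisfies (a) and (b) if and only if it is a uniform limit of functions induced by markets of ordered polymatroids (Theorem 3.4). Thus, up to an arbitrarily small error, the two lines describe the same agents. The approximating market has size polynomial in $|S|$ and $1/\varepsilon$. All of its agents but one have ordinary quotas, and a rank value of the remaining agent is computed from two values of the given choice function.

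**Failure of Exact Representation** Consider a firm with candidates $1,2,3,4$ and incumbents $5,6$. It hires all available candidates. It dismisses $5$ if two of them have consecutive numbers, and dismisses $6$ if two of them have nonconsecutive numbers. This rule satisfies (a) and (b). Yet no market of ordered polymatroids induces it, whatever its size. Nor does any market of indivisible contracts whose agents maximize gross substitutes valuations without ties, as in the model of Eguchi, Fujishige and Tamura [4] (Theorem 4.4).

**Markets of Restricted Polymatroids** If all the polymatroids are linear, then the same rule cannot be approximated with error less than $1/12$ (Theorem 5.3). This case includes quotas and laminar, transversal and graphic matroids. For markets with only quotas and divisible contracts, we characterize the induced choice functions on sets by submodular inequalities (Theorem 5.5). A graphic matroid violates one of these inequalities. Hence the closures of the classes of induced functions satisfy

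$$\overline{\text{quotas}}\ \subsetneq\ \overline{\text{linear polymatroids}}\ \subsetneq\ \overline{\text{polymatroids}}\ =\ \text{functions with (a) and (b)}.$$

**Valuations** A density theorem also holds with money, once goods are divisible. The concave closure of a monotone integer-valued gross substitutes valuation is approximated, within any factor greater than one, by a weighted polymatroid rank function with an endowment (Theorem 6.1).

Several of our tools have earlier sources. Stable matchings were described as fixed points of networks of nonexpansive gates by Mayr and Subramanian [16] and Feder [5], and as Tarski fixed points by Fleiner [6]. Section 2 adapts these descriptions. Lemma 3.1 is a polymatroid form of the factorization of strong maps of Higgs [10]. Adding a strictly supermodular term is the standard way to write a set function as a difference of submodular functions [19]. The inequalities of Section 5 have the form of multimorphism inequalities, and Example 5.6 is closely related to the separation of cut functions from submodular functions by Živný, Cohen and Jeavons [23]. Rank inequalities were derived from tensor products in [3].

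The remaining sections are arranged as follows. Section 2 defines induced choice functions. Section 3 proves the density theorem, and Section 4 shows that exact representation fails. Section 5 treats linear polymatroids and quotas. Section 6 deals with valuations.

## 2 Choice Functions and Markets

For $x\in\mathbf{R}^E$ and $A\subseteq E$, we write $x(A)=\sum_{e\in A}x(e)$ and $|x|=x(E)$. The $\ell_1$-norm is $\|x\|$, and $\chi_A$ is the characteristic vector of $A$. The symbols $\wedge$ and $\vee$ denote the componentwise minimum and maximum, and $x^+=x\vee\mathbf{0}$. We let $[n]=\{1,\dots,n\}$.

### 2.1 Choice Functions

A *box* on a finite set $E$ is either $[\mathbf{0},b]\subseteq\mathbf{R}^E$ for a capacity vector $b\ge\mathbf{0}$ (divisible contracts), or $\{0,1\}^E$ with $b=\mathbf{1}$ (indivisible contracts). A *choice function* is a map $C$ from a box to itself with $C(x)\le x$. Its *rejection function* is $R(x)=x-C(x)$. We call $C$ *admissible* if it has the following two properties.

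- *Persistence*: $x\le y$ implies $C(y)\wedge x\le C(x)$.
- *Size-monotonicity*: $x\le y$ implies $|C(x)|\le|C(y)|$.

Both properties are preserved under pointwise limits.

**Lemma 2.1.** An admissible choice function satisfies the following.

(i) It is *consistent*, i.e., $C(y)\le x\le y$ implies $C(x)=C(y)$.

(ii) $R$ is monotone, and $\|R(x)-R(y)\|\le\|x-y\|$ for all $x,y$.

(iii) If $x\le t$, then $\|C(t)-C(x)\|\le 2\,|(C(t)-x)^+|$.

*Proof.* (i): Persistence gives $C(y)\le C(x)$, and size-monotonicity forces equality.

(ii): Let $x\le y$. By persistence, every $e$ satisfies $C(x)(e)=x(e)$ or $C(x)(e)\ge C(y)(e)$. In both cases $R(x)(e)\le R(y)(e)$. For general $x,y$, monotonicity and size-monotonicity give
$$\|R(x)-R(y)\|\le|R(x\vee y)|-|R(x\wedge y)|\le|x\vee y|-|x\wedge y|=\|x-y\|.$$

(iii): Let $x'=x\vee C(t)$. Then $C(x')=C(t)$ by (i), and $\|C(x')-C(x)\|\le2\|x'-x\|$ by (ii). □

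### 2.2 Ordered Polymatroids

A *rank function* is a monotone submodular function $f:2^E\to\mathbf{R}$ with $f(\emptyset)=0$. Its polymatroid is $\mathbf{P}(f)=\{\,y\ge\mathbf{0}\mid y(A)\le f(A)\ (\forall A\subseteq E)\,\}$. An *ordered polymatroid* consists of $f$ and a total order $e_1\succ e_2\succ\cdots$ on $E$. Its choice function selects the greedy point of $\mathbf{P}(f)\cap[\mathbf{0},x]$. With $E_l=\{e_1,\dots,e_l\}$, this point is determined by

$$C(x)(E_l)=\min\{\,f(B)+x(E_l\setminus B)\mid B\subseteq E_l\,\}.\tag{1}$$

This function is admissible [22, Lemmas 6.7 and 6.8]. A *quota agent* with quota $q$ is the case $f(B)=\min\{q,b(B)\}$. On the box, it satisfies $C(x)(E_l)=\min\{q,x(E_l)\}$.

### 2.3 Choice Functions Induced by Markets

A *market* $\mathcal{M}$ has two disjoint finite sets $I$ and $J$ of agents, and a finite set $S\cup W$ of contracts with capacities $b$. An *internal* contract $w\in W$ belongs to one agent of $I$ and one agent of $J$. Parallel contracts are allowed. A *terminal* $e\in S$ belongs only to one agent of $J$. Each agent $k$ has an admissible choice function $C_k$ on the box of its contracts. Let $C_I$ and $C_J$ be the direct sums over the two sides. They are admissible choice functions on $W$ and on $S\cup W$, respectively. Restrictions of a vector $y$ are written $y_S$ and $y_W$.

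Following [1], a vector $y$ is *$e$-satiated* for $C$ if $C(u)(e)\le y(e)$ for all $u\ge y$ in the box. Given an offer $x$ on $S$, a vector $y$ on $S\cup W$ is a *stable allocation for $x$* if the following conditions hold.

1. $y_S\le x$, $\ C_J(y)=y$, and $C_I(y_W)=y_W$.
2. For every $w\in W$, $y$ is $w$-satiated for $C_J$ or $y_W$ is $w$-satiated for $C_I$.
3. For every $e\in S$ with $y(e)<x(e)$, $y$ is $e$-satiated for $C_J$.

This is ordinary stability when each terminal $e$ has an outside partner who wants as much of $e$ as possible, up to $x(e)$.

A *state for $x$* is a pair $s=(z,r)$ of vectors in the box on $W$ such that

$$z=r+C_I(b_W-r),\qquad r=R_J(x,z)_W.\tag{2}$$

Here $z$ records the proposals of $I$, and $r$ records the rejections of $J$.

**Lemma 2.2.** The stable allocations for $x$ are exactly the vectors $C_J(x,z)$, where $(z,r)$ is a state for $x$.

*Proof.* We first note that, if $y=C(v)$ and $y(e)<v(e)$, then $y$ is $e$-satiated. Indeed, for $u\ge y$, consistency gives $C(u\wedge v)=y$. Persistence then gives $C(u)\wedge v\le y$, and hence $C(u)(e)\le y(e)$.

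Let $(z,r)$ be a state and let $y=C_J(x,z)$. Then $y_W=z-r=C_I(b_W-r)$. Consistency gives Condition 1, and the above remark gives Condition 3. If $r(w)>0$, the remark applies to $C_J$ and $w$. If $r(w)=0$, it applies to $C_I$ unless $y(w)=b(w)$, in which case satiation is trivial. Thus Condition 2 holds.

Conversely, let $y$ be stable. Set $z(w)=b(w)$ if $y$ is $w$-satiated for $C_J$, and $z(w)=y(w)$ otherwise. Let $r=z-y_W$. The vector $(x,z)$ exceeds $y$ only in satiated components, so $C_J(x,z)\le y$. Size-monotonicity gives equality. In the same way, $C_I(b_W-r)=y_W$. □

For arbitrary $x$ and $s=(z,r)$ in the boxes, define

$$F(x,s)=\bigl(R_J(x,z)_S,\ \ r+C_I(b_W-r),\ \ R_J(x,z)_W\bigr),$$
$$\ell(x,s)=|x|+|s|-|F(x,s)|=|C_J(x,z)|-|C_I(b_W-r)|.$$

Since $r+C_I(b_W-r)=b_W-R_I(b_W-r)$, the map $F$ is monotone. The function $\ell$ is a sum of nondecreasing terms, one for each agent. A pair $s$ is a state for $x$ exactly when the last two blocks of $F(x,s)$ equal $s$.

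**Proposition 2.3.** Every offer $x$ has a greatest state, which is monotone in $x$. All stable allocations for $x$ have the same restriction $C_{\mathcal{M}}(x)$ to $S$, and $C_{\mathcal{M}}$ is admissible.

*Proof.* The first claim is Tarski's fixed point theorem. A state $s$ with allocation $y$ satisfies $\ell(x,s)=|y_S|$. Let $s'$ be the greatest state, with allocation $y'$. Monotonicity of $F$ gives $y_S\ge y'_S$, and that of $\ell$ gives $|y_S|\le|y'_S|$. Hence $y_S=y'_S$. Now compare the greatest states for two offers $x\le x'$. Persistence of $C_{\mathcal{M}}$ follows from that of $C_J$, and size-monotonicity follows from the monotonicity of $\ell$. □

We call $C_{\mathcal{M}}$ the choice function *induced by* $\mathcal{M}$. If $\mathcal{M}$ is inserted into a larger market, then it enters the other equations (2) only through its rejections on $S$. So the rest of the market cannot distinguish it from one agent with the choice function $C_{\mathcal{M}}$.

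Lower quotas give no further induced functions. Indeed, a stable allocation for ordered generalized polymatroids remains stable when each of them is replaced by its lower extension, which is a polymatroid [22, Lemma 7.3].

## 3 Approximation by Ordered Polymatroids

In this section, we construct a market that imitates a given admissible function. We cut the desired rejections into thin slices and let one polymatroid produce the slices in turn.

### 3.1 Polymatroids with Prescribed Rejections

Let $U$ be a finite set and let $\beta>0$. Let $d_1,\dots,d_T:2^U\to\mathbf{R}$ be monotone functions with $d_l(\emptyset)=0$, and define

$$\rho_l(A)=\beta|A|-d_1(A)-\cdots-d_l(A)\qquad(0\le l\le T).$$

Take new elements $O=\{o_1,\dots,o_T\}$. Let $O_l=\{o_1,\dots,o_l\}$ and $c(o_l)=d_l(U)$.

**Lemma 3.1.** Suppose that every $\rho_l$ is monotone and submodular. Then there is an ordered polymatroid on $U\cup O$ with the following properties.

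(i) An offer of at most $\beta$ on each element of $U$ is fully accepted on $U$.

(ii) For the offer $(\beta\chi_A,c)$ with $A\subseteq U$, the rejected amount of $o_l$ is $d_l(A)$.

*Proof.* For $A\subseteq U$ and $B\subseteq O$, define

$$f(A\cup B)=\min_{0\le l\le T}\{\,\rho_l(A)+c(B\cup O_l)\,\}.\tag{3}$$

This function is monotone and $f(\emptyset)=0$. Let $l\le l'$. Since $\rho_l-\rho_{l'}$ is monotone and $\rho_{l'}$ is submodular,
$$\rho_l(A)-\rho_l(A\cap A')\ge\rho_{l'}(A)-\rho_{l'}(A\cap A')\ge\rho_{l'}(A\cup A')-\rho_{l'}(A').$$
We also have
$$c(B\cup O_l)+c(B'\cup O_{l'})\ge c((B\cap B')\cup O_l)+c(B\cup B'\cup O_{l'}).$$
Applying these inequalities to minimizers in (3) shows that $f$ is submodular.

Since $0\le d_l(A)\le c(o_l)$ for all $l$, we have $f(A\cup O_l)=\rho_l(A)+c(O_l)$. In particular, $f(A)=\beta|A|$. Put the elements of $U$ first in the order, followed by $o_1\succ\cdots\succ o_T$. Then (i) holds.

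In (ii), each element $e\in A\cup O$ is offered in an amount at least $f(\{e\})$. Hence (1) reduces to $C(x)(E_l)=f(E_l\cap(A\cup O))$. The accepted amount of $o_l$ is therefore $f(A\cup O_l)-f(A\cup O_{l-1})=c(o_l)-d_l(A)$. □

### 3.2 Construction of the Market

Let $n=|S|$ and let $N$ be a positive integer. Let $G:[0,1]^S\to[0,1]^S$ be a monotone map such that $G(\mathbf{0})=\mathbf{0}$ and $|t|-|G(t)|$ is nondecreasing in $t$. As in Lemma 2.1 (ii), $G$ is nonexpansive in the $\ell_1$-norm.

Let $U=S\times[N]$ and $\beta=1/N$. For $A\subseteq U$, define $t_A(e)=|A\cap(\{e\}\times[N])|/N$, and put
$$g_e(A)=G(t_A)(e)\quad(e\in S),\qquad g_0(A)=|t_A|-|G(t_A)|.$$
These $n+1$ functions are monotone and vanish at $\emptyset$. Their sum is $|A|/N$.

We define the sequence $d_1,\dots,d_T$ as follows. The first term is
$$d_1(A)=\frac{|A|^2}{2nN^3}.$$
It is followed by $L=nN^2$ identical rounds. Each round lists the $n+1$ functions $(1-1/N)\,g_e/L$ for $e\in S\cup\{0\}$.

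**Lemma 3.2.** For this sequence, every $\rho_l$ is monotone and submodular.

*Proof.* Adding one element increases $d_1$ by at most $1/N^2$, and increases $d_2+\cdots+d_T$ by exactly $(1-1/N)/N$. Hence every $\rho_l$ is monotone.

For submodularity, consider the second differences $d(A+u+v)-d(A+u)-d(A+v)+d(A)$. Those of $d_1$ equal $1/(nN^3)$. A complete round has a modular sum. The sum over an incomplete round has increments between $0$ and $1/(LN)$, so its second differences are at least $-1/(LN)=-1/(nN^3)$. Thus $d_1+\cdots+d_l$ is supermodular for every $l$. □

For $e\in S$, let $O^e$ be the set of elements $o_l$ that come from $g_e$. Let $O^0$ consist of the other elements of $O$. Note that $c(O^e)\le1$.

The market $\mathcal{M}$ has terminals $S$ of capacity $1$. Its internal contracts are the elements of $U$ with capacity $1/N$, the elements of $O$ with capacities $c$, and two contracts $u_e,p_e$ of capacity $1$ for each $e\in S$. The agents are as follows.

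| Agent | Side | Contracts, best first | Feasible region |
|---|---|---|---|
| $j_0$ | $J$ | $U$, then $O$ | polymatroid of Lemma 3.1 |
| $j_e$ | $J$ | $p_e,\ e,\ u_e$ | quota $1$ |
| $i_e$ | $I$ | $u_e,\ (e,1),\dots,(e,N)$ | quota $1$ |
| $i'_e$ | $I$ | $O^e$, then $p_e$ | quota $c(O^e)$ |
| $i_0$ | $I$ | $O^0$ | quota $c(O^0)$ |

**Proposition 3.3.** For every $x\in[0,1]^S$, there is a vector $t$ with $x\le t\le\mathbf{1}$ such that
$$\|C_{\mathcal{M}}(x)-(t-G(t))\|\le 3n/N.$$

*Proof.* Take a state $(z,r)$ for $x$. The agents of $I$ accept any available amount of $u_e$ and of $O$. So (2) gives $z(u_e)=1$ and $z=c$ on $O$. The agents of $J$ accept any available amount of $p_e$ and of $U$, so $r$ vanishes on these contracts.

Let $\pi(e)=r(O^e)$ and $t(e)=\min\{1,x(e)+\pi(e)\}$. The equation of $i'_e$ gives $z(p_e)=\pi(e)$. The choice of $j_e$ then gives
$$C_{\mathcal{M}}(x)(e)=\min\{x(e),1-\pi(e)\}=t(e)-\pi(e),\qquad r(u_e)=t(e).$$
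Hence $i_e$ proposes a total amount $t(e)$ on $(e,1),\dots,(e,N)$, filling these contracts in order.

Let $A=\{\,(e,a)\in U\mid a/N\le t(e)\,\}$. Then $\|z_U-\chi_A/N\|=\|t-t_A\|\le n/N$. Lemma 3.1 (ii) and Lemma 2.1 (ii), applied to $j_0$, yield
$$\|\pi-(1-1/N)\,G(t_A)\|\le n/N.$$
Also, $\|G(t_A)\|\le n$ and $\|G(t_A)-G(t)\|\le n/N$. Therefore $\|\pi-G(t)\|\le3n/N$. □

### 3.3 The Density Theorem

The vector $t$ in Proposition 3.3 can be far from $x$. Consistency makes this harmless, and we obtain the main theorem.

**Theorem 3.4.** Let $C$ be a choice function on $[0,1]^S$ or on $\{0,1\}^S$, and let $n=|S|$. The following two conditions are equivalent.

1. $C$ is persistent and size-monotone.
2. For every $\varepsilon\in(0,1)$, there is a market $\mathcal{M}$ of ordered polymatroids with divisible contracts such that $\|C_{\mathcal{M}}(x)-C(x)\|\le\varepsilon$ for all $x$ in the domain of $C$.

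The market can be chosen with $O(n^4/\varepsilon^2)$ contracts and with only one agent that is not a quota agent.

*Proof.* Condition 2 implies Condition 1 by Proposition 2.3. For the converse, let $N=\lceil 9n/\varepsilon\rceil$ and $\delta=3n/N$. The market of Section 3.2 has $O(n^2N^2)$ contracts.

Suppose that the domain is $[0,1]^S$, and take $G=R$. For an offer $x$, Proposition 3.3 gives $t\ge x$ with $\|C_{\mathcal{M}}(x)-C(t)\|\le\delta$. As $C_{\mathcal{M}}(x)\le x$, we have $|(C(t)-x)^+|\le\delta$. Lemma 2.1 (iii) gives $\|C(t)-C(x)\|\le2\delta$. The total error is at most $3\delta\le\varepsilon$.

Suppose that the domain is $\{0,1\}^S$. Let $t^\theta$ be the characteristic vector of $\{e\mid t(e)>\theta\}$, and take $G(t)=\int_0^1R(t^\theta)\,d\theta$. Then
$$\bar C(t):=t-G(t)=\int_0^1C(t^\theta)\,d\theta,$$
so $G$ meets the assumptions of Section 3.2. For $x\in\{0,1\}^S$, take $t$ as in Proposition 3.3. We have $x\le t^\theta$ for all $\theta<1$. Since $y\mapsto|(y-x)^+|$ is linear on the cube, Lemma 2.1 (iii) gives
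$$\|\bar C(t)-C(x)\|\le2\int_0^1|(C(t^\theta)-x)^+|\,d\theta=2\,|(\bar C(t)-x)^+|\le2\delta.$$
Again the total error is at most $3\delta$. □

For a function on the cube, the rank value (3) is determined by $C(t_A)$ and $C(\mathbf{1})$. A function on any other box $[\mathbf{0},b]$ is covered by scaling so that $b\le\mathbf{1}$ and passing to $x\mapsto C(x\wedge b)$.

## 4 Failure of Exact Representation

We now show that Theorem 3.4 fails for $\varepsilon=0$.

### 4.1 A Choice Function on Six Contracts

Color the pairs $12,23,34$ of $[4]$ *red*, and the pairs $13,14,24$ *blue*. Every triple contains pairs of both colors. For $x\in[0,1]^6$, let
$$g_5(x)=\max_{ij\text{ red}}\min\{x(i),x(j)\},\qquad g_6(x)=\max_{ij\text{ blue}}\min\{x(i),x(j)\},$$
and define
$$C^*(x)(i)=x(i)\quad(i\in[4]),\qquad C^*(x)(e)=\min\{x(e),1-g_e(x)\}\quad(e=5,6).$$
On $\{0,1\}^6$, this is the rule described in the introduction.

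**Lemma 4.1.** $C^*$ is admissible.

*Proof.* Persistence follows from the monotonicity of $g_5$ and $g_6$. Their sum is the sum of the second and third largest of $x(1),\dots,x(4)$. If these four components increase by $\delta$ in total, then $g_5+g_6$ increases by at most $\delta$. Thus $|C^*|$ is nondecreasing. □

For $A\subseteq[4]$, let $x_A=\chi_{A\cup\{5,6\}}$. Then $|C^*(x_A)|=3$ whenever $1\le|A|\le3$. Nothing is rejected for a singleton $A$. Only $5$ is rejected for a red pair, and only $6$ for a blue pair.

### 4.2 Potentials

A real function $h$ on the box of $C$ is a *potential* of $C$ if the following hold for all $u,v$.

(P1) $h(u)+h(v)\ge h(u\wedge v)+h(u\vee v)$.

(P2) If equality holds in (P1), then $C(u)+C(v)=C(u\wedge v)+C(u\vee v)$.

(P3) Equality holds in (P1) if $|C(u\wedge v)|=|C(u\vee v)|$, $R(u\wedge v)=R(u)\wedge R(v)$, and $R(u\vee v)=R(u)\vee R(v)$.

**Lemma 4.2.** The choice function of an ordered polymatroid has a potential.

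*Proof.* Let $h(x)=\sum_lC(x)(E_l)$. The expression minimized in (1) is submodular in the pair $(B,x)$. Hence each summand of $h$ is submodular in $x$, which gives (P1). Equality holds for $h$ if and only if it holds for every summand, that is, if and only if $C(u)+C(v)=C(u\wedge v)+C(u\vee v)$. This gives (P2). The hypotheses of (P3) imply the same identity for $R$, and hence for $C$. □

A function $\nu:2^E\to\mathbf{R}\cup\{-\infty\}$ with $\nu(\emptyset)=0$ is *M$^\natural$-concave*, or a *gross substitutes valuation*, if all $X,Y\subseteq E$ and $a\in X\setminus Y$ satisfy
$$\nu(X)+\nu(Y)\le\max\Bigl\{\nu(X-a)+\nu(Y+a),\ \max_{e\in Y\setminus X}\bigl(\nu(X-a+e)+\nu(Y+a-e)\bigr)\Bigr\}.$$
It is *without ties* if every $A\subseteq E$ has a unique subset $C(A)$ of maximum value. This choice function is admissible [4, 18].

**Lemma 4.3.** The choice function of an M$^\natural$-concave valuation without ties has a potential.

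*Proof.* Let $h(A)=\nu(C(A))$. For sets $u,v$, write $B=u\cap v$, $P=u\setminus v$ and $Q=v\setminus u$. The difference of the two sides of (P1) telescopes into a sum of terms
$$\Delta=h(A+a)+h(A+b)-h(A)-h(A+a+b),$$
where $a\in P$, $b\in Q$ and $B\subseteq A\subseteq(u\cup v)\setminus\{a,b\}$. The identity in (P2) telescopes in the same way.

Let $X=C(A+a+b)$ and $Y=C(A)$. Apply the exchange axiom if $a\in X$, and change nothing otherwise. We obtain $X'\subseteq A+b$ and $Y'\subseteq A+a$ with $\chi_{X'}+\chi_{Y'}=\chi_X+\chi_Y$ and $\nu(X')+\nu(Y')\ge\nu(X)+\nu(Y)$. Thus $\Delta\ge0$. If $\Delta=0$, uniqueness gives $X'=C(A+b)$ and $Y'=C(A+a)$. This proves (P1) and (P2).

Assume the hypotheses of (P3). For $P'\subseteq P$ and $Q'\subseteq Q$, the sets $R(B\cup P')\setminus R(B)$ and $R(B\cup Q')\setminus R(B)$ are disjoint and have sizes $|P'|$ and $|Q'|$. Counting gives $R(B\cup P'\cup Q')=R(B\cup P')\cup R(B\cup Q')$. So in each term $\Delta$, we have $R(A+a)=R(A)+a'$ and $R(A+b)=R(A)+b'$ with $a'\ne b'$.

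If $a'=a$ or $b'=b$, then $\Delta\le0$ since $h$ is monotone. Otherwise, apply the exchange axiom to $a$ and the sets
$$X=C(A+a)=C(A)+a-a',\qquad Y=C(A+b)=C(A)+b-b'.$$
An exchange of $a$ with $b$ would make $X-a+b$ a maximizer within $A+b$. It would then equal $Y$, contrary to $a'\ne b'$. Every other exchange gives a subset of $A$ and a subset of $A+a+b$. Hence $\Delta\le0$. □

### 4.3 The Impossibility Theorem

**Theorem 4.4.** Let $\mathcal{M}$ be a market of ordered polymatroids, or a market of indivisible contracts whose agents have M$^\natural$-concave valuations without ties. If its terminal set is $[6]$, then $C_{\mathcal{M}}(x_A)\ne C^*(x_A)$ for some $A\subseteq[4]$ with $1\le|A|\le3$.

*Proof.* Suppose that equality holds for all these $A$. Let $s_A$ be the greatest state for $x_A$, and let $\sigma_A=(x_A,s_A)$. Then $\sigma_A$ is monotone in $A$, and $\ell(\sigma_A)=3$. Hence, for $A\subseteq B$, we have $\ell=3$ on the interval $[\sigma_A,\sigma_B]$. The size of the choice of every agent is constant there as well.

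Let $H(x,z,r)$ be the sum of the potentials of all agents, evaluated at $(x,z)$ on side $J$ and at $b_W-r$ on side $I$. It is submodular. Below, $i,j,k$ are distinct elements of $[4]$.

*Step 1: If $ij$ and $ik$ have different colors, then $\sigma_{ij}\wedge\sigma_{ik}=\sigma_i$.* Let $s=s_{ij}\wedge s_{ik}\ge s_i$. Monotonicity gives
$$F(x_i,s)\le F(\sigma_{ij})\wedge F(\sigma_{ik})=(\mathbf{0},s).$$
Since $\ell(x_i,s)=3=|x_i|$, we have $|F(x_i,s)|=|s|$, and so equality holds. Thus $s$ is a state for $x_i$, which implies $s=s_i$.

*Step 2: We always have $\sigma_j\wedge\sigma_k\le\sigma_i$.* Let $K=\{\,a\in[4]\mid\sigma_j\wedge\sigma_k\le\sigma_a\,\}$, which contains $j$ and $k$. By Step 1, an element joined to $K$ in both colors belongs to $K$. The pairs $12,23,34,13,14,24$ are joined in both colors to $3,1,2,4,2,1$, respectively. Every triple is joined in both colors to the remaining element. Hence $K=[4]$.

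Now let $\tau_A=\bigvee_{i\in A}\sigma_i\le\sigma_A$, and write $F_A=F(\tau_A)$ and $H_A=H(\tau_A)$. By Step 2, $\tau_{ij}\wedge\tau_{ik}=\tau_i$. Hence
$$\Delta_i^{jk}:=H_{ij}+H_{ik}-H_i-H_{ijk}\ge0.$$
By (P2), $\Delta_i^{jk}=0$ implies

$$F_{ij}+F_{ik}=F_i+F_{ijk}.\tag{4}$$

*Step 3: If $ij$ and $ik$ have different colors, then $F_{ij}\wedge F_{ik}=F_i$ and $\Delta_i^{jk}=0$.* By Step 1,
$$F_i\le F_{ij}\wedge F_{ik}\le F(\sigma_{ij})\wedge F(\sigma_{ik})=F_i.$$
As $\ell$ is constant on $[\sigma_i,\sigma_{ijk}]$, we have $|F_{ijk}|=|F_{ij}|+|F_{ik}|-|F_i|=|F_{ij}\vee F_{ik}|$. By monotonicity, $F_{ijk}=F_{ij}\vee F_{ik}$. Thus (P3) applies to every agent.

*Step 4: $\Delta_2^{13}=0$.* Put $D_{ij}=H_i+H_j-H_{ij}$. Then
$$\Delta_i^{jk}=(H_i+H_j+H_k-H_{ijk})-D_{ij}-D_{ik}.$$
Suppose that $ij$ and $ik$ have the same color. Step 3 gives $\Delta_j^{ik}=\Delta_k^{ij}=0$, and therefore
$$D_{ij}=D_{ik},\qquad D_{jk}=D_{ij}+\Delta_i^{jk}.$$
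The triples $123$, $134$ and $234$ now yield $D_{23}\le D_{13}\le D_{34}=D_{23}$. So $\Delta_2^{13}=D_{13}-D_{23}=0$.

Thus (4) holds for all three choices of $i$ in the triple $123$. Subtracting these equations gives $F_{13}-F_1=F_{23}-F_2$ and $F_{12}-F_1=F_{23}-F_3$. Since $F_{12}\wedge F_{13}=F_1$, we obtain
$$F_{23}=F_2\vee F_3=(\mathbf{0},s_2\vee s_3).$$
But $\tau_{23}=(x_{23},s_2\vee s_3)$, so $\ell(\tau_{23})=|x_{23}|=4$. This contradicts $\ell(\tau_{23})=3$. □

## 5 Markets of Restricted Polymatroids

This section gives inequalities that pass from the agents to the market and survive limits.

### 5.1 Submodular Invariants

Let $\Omega$ be a finite set, and let $\varphi:2^\Omega\to\mathbf{R}$ be submodular with $\varphi(\emptyset)=0$. Its Lovász extension $\hat\varphi:\mathbf{R}^\Omega\to\mathbf{R}$ is positively homogeneous and subadditive. It is additive on similarly ordered vectors [15].

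For a family of offers $(x^\omega)_{\omega\in\Omega}$, we write $x^\bullet(e)$ for the vector $(x^\omega(e))_{\omega\in\Omega}$, and likewise for other quantities. We say that $C$ *respects* $\varphi$ if every family of offers satisfies

$$\sum_e\hat\varphi\bigl(R(x^\bullet)(e)\bigr)+\hat\varphi\bigl(|C(x^\bullet)|\bigr)\le\sum_e\hat\varphi\bigl(x^\bullet(e)\bigr).\tag{5}$$

This property is preserved under limits and direct sums. It does not change when a modular function is added to $\varphi$. Let $\varphi^-(T)=\varphi(\Omega\setminus T)-\varphi(\Omega)$. This function is submodular, and its Lovász extension is $p\mapsto\hat\varphi(-p)$.

**Lemma 5.1.** If all agents of $\mathcal{M}$ respect $\varphi$ and $\varphi^-$, then $C_{\mathcal{M}}$ respects $\varphi$.

*Proof.* For each offer $x^\omega$, take a state $(z^\omega,r^\omega)$ with allocation $y^\omega$. Inequality (5) for $C_J$ and $\varphi$ reads
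$$\sum_{e\in S}\hat\varphi(R_{\mathcal{M}}(x^\bullet)(e))+\sum_{w\in W}\hat\varphi(r^\bullet(w))+\hat\varphi(|y^\bullet|)\le\sum_{e\in S}\hat\varphi(x^\bullet(e))+\sum_{w\in W}\hat\varphi(z^\bullet(w)).$$
Side $I$ is offered $b_W-r^\omega$ and rejects $b_W-z^\omega$. After the constant terms are canceled, (5) for $C_I$ and $\varphi^-$ reads
$$\sum_{w\in W}\hat\varphi(z^\bullet(w))+\hat\varphi(-|y_W^\bullet|)\le\sum_{w\in W}\hat\varphi(r^\bullet(w)).$$
Add the two inequalities and use $\hat\varphi(|y_S^\bullet|)\le\hat\varphi(|y^\bullet|)+\hat\varphi(-|y_W^\bullet|)$. □

### 5.2 Linear Polymatroids

We call a rank function *linear* if it is a limit of functions $B\mapsto\lambda\dim\sum_{e\in B}V_e$. Here $\lambda>0$, and the $V_e$ are subspaces of a finite-dimensional vector space over some field. Different agents may use different fields. Quota agents are linear, as are all representable matroids.

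**Lemma 5.2.** An ordered linear polymatroid respects the rank function $\varphi$ of every regular matroid.

*Proof.* First consider an ordered matroid of vectors $v_1\succ\cdots\succ v_m$ over a field $K$, with offers $A_\omega\subseteq[m]$. Represent $\varphi$ by vectors $u_\omega$ over $K$, and let
$$Z=\sum_\omega K^{A_\omega}\otimes u_\omega.$$
Splitting $Z$ by coordinates gives $\dim Z=\sum_i\varphi(\{\omega\mid i\in A_\omega\})$, which is the right-hand side of (5). Let $\pi$ map the $i$-th unit vector to $v_i$. We bound the kernel and the image of $\pi\otimes\mathrm{id}$ on $Z$.

If $i$ is rejected from $A_\omega$, then $K^{A_\omega}\cap\ker\pi$ contains a vector whose last nonzero coordinate is $i$. Filtering the kernel by the last nonzero coordinate shows that its dimension is at least $\sum_i\varphi(\{\omega\mid i\in R(A_\omega)\})$.

The image is $\sum_\omega\pi(K^{A_\omega})\otimes u_\omega$, and $\dim\pi(K^{A_\omega})=|C(A_\omega)|$. Choose a base of $\varphi$ of maximum weight for the weights $|C(A_\omega)|$. The summands indexed by this base form a direct sum of dimension $\hat\varphi(|C(A_\bullet)|)$. This proves (5) for vector matroids.

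Next let $f(B)=\dim\sum_{e\in B}V_e$, and let the offers be integral. Extend the field to an infinite one, and replace each $e$ by sufficiently many generic vectors of $V_e$, consecutive in the order. Replace an offer $x$ by the set of the first $x(e)$ vectors for each $e$. By Rado's theorem and (1), the greedy algorithm accepts exactly $C(x)(e)$ vectors for $e$. The replacement preserves the right-hand side of (5). By subadditivity, it does not decrease the left-hand side. Hence (5) holds for $f$.

Positive integer multiples of $f$ are represented by direct sums, so scaling gives (5) for rational offers. The general case follows from the homogeneity and continuity of (1) in $(f,x)$. □

**Theorem 5.3.** Every market $\mathcal{M}$ of ordered linear polymatroids with terminal set $[6]$ satisfies $\|C_{\mathcal{M}}(x_A)-C^*(x_A)\|\ge1/12$ for some pair $A\subseteq[4]$.

*Proof.* Let $\Omega$ be the edge set of the complete graph on $[4]$, and let $\varphi$ be the rank function of its cographic matroid. Up to a modular function, $\varphi^-$ is the rank function of the graphic matroid. Both matroids are regular, so $C_{\mathcal{M}}$ respects $\varphi$ by Lemmas 5.1 and 5.2.

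Use the six offers $x_A$ with $A\in\Omega$. Each star has rank $2$, and $\Omega$ has rank $3$. So the right-hand side of (5) is $4\cdot2+2\cdot3=14$. The red pairs and the blue pairs form complementary spanning trees, and hence both sets have rank $3$. For $C^*$, the left-hand side is therefore $3+3+3\cdot3=15$.

The function $\hat\varphi$ is $1$-Lipschitz in the $\ell_1$-norm. An error of at most $\varepsilon$ at each of the six offers thus changes the left-hand side by at most $12\varepsilon$. Hence $12\varepsilon\ge1$. □

### 5.3 Quota Agents

For the model of Baïou and Balinski, the inequalities (5) describe the induced functions on sets completely.

**Lemma 5.4.** A quota agent respects every submodular function.

*Proof.* Let $a_l=\min\{q,x^\bullet(E_l)\}\in\mathbf{R}^\Omega$, with $a_0=\mathbf{0}$. The vectors $a_l$ and $R(x^\bullet)(e_l)$ sum to $a_{l-1}+x^\bullet(e_l)$, and both are nondecreasing functions of this sum. Hence
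$$\hat\varphi(a_l)+\hat\varphi(R(x^\bullet)(e_l))=\hat\varphi(a_{l-1}+x^\bullet(e_l))\le\hat\varphi(a_{l-1})+\hat\varphi(x^\bullet(e_l)).$$
Summing over $l$ gives (5). □

**Theorem 5.5.** For an admissible choice function $C$ on $\{0,1\}^S$, the following three conditions are equivalent.

1. Some market of quota agents with divisible contracts induces a function that agrees with $C$ on $\{0,1\}^S$.
2. On $\{0,1\}^S$, the function $C$ is a limit of functions induced by such markets.
3. $C$ respects every submodular function.

*Proof.* Condition 1 implies Condition 2, which implies Condition 3 by Lemmas 5.1 and 5.4. Assume Condition 3. Let $n=|S|$, $\Omega=\{0,1\}^S$ and $x^\omega=\omega$. For $e\in S$ and $k\in[n]$, define
$$X_e=\{\omega\mid\omega(e)=1\},\quad Y_e=\{\omega\mid R(\omega)(e)=1\},\quad Z_k=\{\omega\mid|C(\omega)|\ge k\}.$$
By (5), every submodular function $\varphi$ on $2^\Omega$, normalized or not, satisfies
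$$\sum_e\varphi(Y_e)+\sum_k\varphi(Z_k)\le\sum_e\varphi(X_e)+n\,\varphi(\emptyset).$$
By Farkas' lemma, this is a nonnegative rational combination of submodular inequalities. Thus there are a positive integer $L$ and a list $\mathcal{P}$ of pairs of subsets of $\Omega$ such that the following two multisets coincide.

- The *entries*: $L$ copies of each $Y_e$ and each $Z_k$, together with $P$ and $Q$ for each $(P,Q)\in\mathcal{P}$.
- The *exits*: $L$ copies of each $X_e$ and $nL$ copies of $\emptyset$, together with $P\cap Q$ and $P\cup Q$ for each $(P,Q)\in\mathcal{P}$.

Create an internal contract of capacity $1/L$ for each entry and each exit, labeled by its set. Pair the exits with entries of the same label. Give each pair to an agent of $I$ with quota $1/L$ who prefers the exit. Side $J$ has the following agents.

- For each $e\in S$, an agent with quota $1$ ranks its $L$ entries $Y_e$ first, the terminal $e$ next, and its $L$ exits $X_e$ last.
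- For each $(P,Q)\in\mathcal{P}$, an agent with quota $2/L$ ranks its two entries first, the exit $P\cap Q$ next, and the exit $P\cup Q$ last.
- One agent holds the remaining contracts, with a quota large enough to accept them all.

Fix an offer $\omega$, and call a contract *active* if its label contains $\omega$. Let $z$ be $1/L$ on all exits and all active entries. Let $r$ be $1/L$ on all active exits. Let the other components be zero.

The equations (2) hold for the agents of $I$, since paired contracts have the same label. The agent of $(P,Q)$ rejects the exit $P\cup Q$ exactly when at least one entry is active, and rejects $P\cap Q$ exactly when both are. The agent of $e$ receives $R(\omega)(e)\le\omega(e)$ on its entries. It rejects all of its exits if $\omega(e)=1$, and none otherwise. It accepts $C(\omega)(e)$ of $e$. The last agent rejects nothing and has no active exit. Hence $(z,r)$ is a state, and $C_{\mathcal{M}}(\omega)=C(\omega)$ by Proposition 2.3. □

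**Example 5.6.** Consider the graphic matroid of the complete graph on $[4]$ with a second copy $13'$ of the edge $13$. Order its edges by
$$12\succ13\succ14\succ23\succ24\succ34\succ13'.$$
Take four offers $\Omega=\{\alpha,\beta,\gamma,\delta\}$, each of which contains $34$ and $13'$.

| Offer | Other edges offered | Edges rejected |
|---|---|---|
| $\alpha$ | $13,\ 14$ | $34,\ 13'$ |
| $\beta$ | $23,\ 24$ | $34$ |
| $\gamma$ | $12,\ 13,\ 23$ | $23,\ 13'$ |
| $\delta$ | $12,\ 14,\ 24$ | $24,\ 13'$ |

After $2\varphi(\Omega)$ is canceled, (5) becomes Ingleton's inequality [14]:
$$\varphi(\gamma)+\varphi(\delta)+\varphi(\alpha\beta)+\varphi(\alpha\gamma\delta)+\varphi(\beta\gamma\delta)\le\varphi(\alpha\gamma)+\varphi(\alpha\delta)+\varphi(\beta\gamma)+\varphi(\beta\delta)+\varphi(\gamma\delta).$$
Let $\varphi$ be $2$ on singletons, $3$ on pairs other than $\alpha\beta$, and $4$ on all other nonempty sets. This function is submodular, and the two sides are $16$ and $15$. Hence the choice function of this ordered matroid is not a limit of functions induced by markets of quota agents. ■

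Theorems 3.4 and 5.3 and Example 5.6 together give the hierarchy displayed in the introduction.

## 6 Approximation of Valuations

Let $\nu:2^S\to\mathbf{Z}$ be monotone and M$^\natural$-concave. Put $n=|S|$ and $m=\max_e\nu(\{e\})$, and let $\bar\nu$ be the concave closure of $\nu$ on $[0,1]^S$. The function
$$g(p)=\max_{A\subseteq S}\{\nu(A)-p(A)\}$$
is convex and nonincreasing. We use the following standard facts from the conjugacy between M$^\natural$-concave and L$^\natural$-convex functions [17, Chapters 6–8].

- The function $(q,\tau)\mapsto g(q-\tau\mathbf{1})$ is submodular on $\mathbf{Z}^S\times\mathbf{Z}$.
- All marginal values of $\nu$ lie in $[0,m]$, and so $g(m\mathbf{1})=0$.
- We have $\bar\nu(x)=\min_p\{p\cdot x+g(p)\}$, and the minimum is attained at an integer vector in $[0,m]^S$.

The rank function below is built from $g$. A related use of $g$ appears in Hirai's description of valuated matroids by semimodular lattices [11].

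**Theorem 6.1.** For every positive integer $L$, there are an integer rank function $f$ on a disjoint union $U=U_0\cup\bigcup_{e\in S}U_e$ and weights $w\in\mathbf{Z}_+^U$ such that the function
$$V(x)=\max\{\,w\cdot y\mid y\in\mathbf{P}(f),\ y(U_e)\le Lx(e)\ (\forall e\in S)\,\}$$
satisfies
$$\bar\nu(x)\le\frac{V(x)-V(\mathbf{0})}{L}\le\Bigl(1+\frac mL\Bigr)\bar\nu(x)\qquad(\forall x\in[0,1]^S).$$

*Proof.* Let $U_e=\{e\}\times[L+m]$ and $U_0=\{0\}\times[L]$. The weight of an element is its second coordinate. For $B\subseteq U$, define
$$q_B(e)=\min\bigl(\{a-1\mid(e,a)\in B\}\cup\{L+m\}\bigr),\qquad \tau_B=\min\bigl(\{a-1\mid(0,a)\in B\}\cup\{L\}\bigr),$$
$$f(B)=g(q_B-\tau_B\mathbf{1})+n(L-\tau_B).$$
The right-hand side is submodular and nonincreasing in $(q_B,\tau_B)$. For a union of two sets, this vector is the meet of the two vectors. For an intersection, it is at least their join. Also $f(\emptyset)=g(m\mathbf{1})=0$. Hence $f$ is a rank function.

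Linear programming duality and the greedy algorithm give
$$V(x)=\min_{p\ge\mathbf{0}}\Bigl\{L\,p\cdot x+\int_0^\infty f(B_\theta)\,d\theta\Bigr\},$$
where $B_\theta$ consists of the elements $(e,a)$ with $a>p(e)+\theta$ and the elements $(0,a)$ with $a>\theta$. Let $K=nL(L+1)/2$.

For $\theta<L$, we have $\tau_{B_\theta}=\lfloor\theta\rfloor$ and $q_{B_\theta}(e)\le\lfloor p(e)+\theta\rfloor$. The average of $\lfloor p(e)+\theta\rfloor-\lfloor\theta\rfloor$ over $[0,L)$ is $p(e)$. Since $g$ is convex and nonincreasing, the integral is at least $K+Lg(p)$. Therefore $V(x)\ge K+L\bar\nu(x)$.

Now take an integer vector $p\in[0,m]^S$ with $\bar\nu(x)=p\cdot x+g(p)$. The integral over $[0,L)$ equals $K+Lg(p)$. For $L\le\theta<L+m$, we have $f(B_\theta)\le g(p)\le\bar\nu(x)$. For larger $\theta$, the set $B_\theta$ is empty. Therefore $V(x)\le K+(L+m)\bar\nu(x)$. The two bounds give $V(\mathbf{0})=K$, and the theorem follows. □

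The set $U_0$ is available at no cost and plays the role of the endowment in [9, 20]. There is no conflict with the counterexample of [13], since each good is divided into $L$ units and the representation is approximate.

## References

[1] A. Alkan and D. Gale: Stable schedule matching under revealed preference, *Journal of Economic Theory*, **112** (2003), pp. 289–306.

[2] M. Baïou and M. Balinski: Erratum: The stable allocation (or ordinal transportation) problem, *Mathematics of Operations Research*, **27** (2002), pp. 662–680.

[3] K. Bérczi, B. Gehér, A. Imolay, L. Lovász, B. Maga, and T. Schwarcz: Matroid products via submodular coupling, *Proc. 57th STOC*, ACM, 2025.

[4] A. Eguchi, S. Fujishige, and A. Tamura: A generalized Gale–Shapley algorithm for a discrete-concave stable-marriage model, *Proc. 14th ISAAC*, Springer-Verlag, 2003, pp. 495–504.

[5] T. Feder: A new fixed point approach for stable networks and stable marriages, *Journal of Computer and System Sciences*, **45** (1992), pp. 233–284.

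[6] T. Fleiner: A fixed-point approach to stable matchings and some applications, *Mathematics of Operations Research*, **28** (2003), pp. 103–126.

[7] T. Fleiner and N. Kamiyama: A matroid approach to stable matchings with lower quotas, *Proc. 23rd SODA*, SIAM, 2012, pp. 135–142.

[8] D. Gale and L. S. Shapley: College admissions and the stability of marriage, *American Mathematical Monthly*, **69** (1962), pp. 9–15.

[9] J. W. Hatfield and P. R. Milgrom: Matching with contracts, *American Economic Review*, **95** (2005), pp. 913–935.

[10] D. A. Higgs: Strong maps of geometries, *Journal of Combinatorial Theory*, **5** (1968), pp. 185–191.

[11] H. Hirai: Uniform semimodular lattices and valuated matroids, *Journal of Combinatorial Theory, Series A*, **165** (2019), pp. 325–359.

[12] C. C. Huang: Classified stable matching, *Proc. 21st SODA*, SIAM, 2010, pp. 1235–1253.

[13] E. Husić, G. Loho, B. Smith, and L. A. Végh: On complete classes of valuated matroids, *Proc. 33rd SODA*, SIAM, 2022.

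[14] A. W. Ingleton: Representation of matroids, *Combinatorial Mathematics and Its Applications* (D. J. A. Welsh, ed.), Academic Press, 1971, pp. 149–167.

[15] L. Lovász: Submodular functions and convexity, *Mathematical Programming: The State of the Art*, Springer-Verlag, 1983, pp. 235–257.

[16] E. W. Mayr and A. Subramanian: The complexity of circuit value and network stability, *Journal of Computer and System Sciences*, **44** (1992), pp. 302–323.

[17] K. Murota: *Discrete Convex Analysis*, SIAM, Philadelphia, 2003.

[18] K. Murota and Y. Yokoi: On the lattice structure of stable allocations in a two-sided discrete-concave market, *Mathematics of Operations Research*, **40** (2015), pp. 460–473.

[19] M. Narasimhan and J. Bilmes: A submodular-supermodular procedure with applications to discriminative structure learning, *Proc. 21st UAI*, 2005.

[20] M. Ostrovsky and R. Paes Leme: Gross substitutes and endowed assignment valuations, *Theoretical Economics*, **10** (2015), pp. 853–865.

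[21] N. M. Tran: The finite matroid-based valuation conjecture is false, arXiv:1905.02287, 2019.

[22] Y. Yokoi: A generalized polymatroid approach to stable matchings with lower quotas, METR 2015–21, University of Tokyo, 2015; *Mathematics of Operations Research*, **42** (2017), pp. 238–255. Numbered statements refer to the technical report.

[23] S. Živný, D. A. Cohen, and P. G. Jeavons: The expressive power of binary submodular functions, *Discrete Applied Mathematics*, **157** (2009), pp. 3347–3358.
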